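# The Limits of Semi-Myopic Sensing Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must choose one of $n$ items of uncertain value, and may first make a limited number of noisy measurements. For free measurements, and under a submodularity assumption, Tolpin and Shimony proved that their blinkered scheme collects at least $1/n$ of the optimal value of information (VOI).

We show how little a richer lookahead can improve this guarantee, for normal beliefs, normal noise, linear utility and free measurements. On one instance with independent items, a scheme that optimizes over all plans with $r$ stages, or over all adaptive plans that measure $r$ items, collects at most a fraction $r/(n-1)+\varepsilon$ of the optimum. This holds for every $r$, even if the scheme replans after each observation. The bound is exact for one stage over all normal priors, including correlated ones. It is exact for $r$ items when the items are independent and the initially best item has a known value. In that setting we also show that one-stage lookahead loses only a factor $O(L^2)$, where $L$ is logarithmic in $n$ and in the ratio of the largest prior standard deviation to the optimal VOI. The exponent 2 is optimal.

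## 1 INTRODUCTION

In the selection problem, a budget of measurements is spent on a set of items, after which the item that looks best is chosen. Optimal policies are hard to compute, so measurements are usually chosen by estimating their value of information.

Tolpin and Shimony [1] organized such estimates into the *semi-myopic* framework. A scheme evaluates the batches of measurements that satisfy some constraint, makes a measurement from the best batch, and starts again. The *blinkered* scheme allows batches on a single item, and the *exhaustive* scheme allows all batches. For free, mutually submodular measurements, they showed that the blinkered scheme loses at most a factor $n$. Their example of tightness postulates VOI curves, without deriving them from a prior and a measurement model, and its optimal policy is a single batch.

This leaves open whether the factor $n$ occurs for normal beliefs, and whether the exhaustive scheme avoids it. The same can be asked of conditional plans, which are proposed in [1] but not pursued. A gap between fixed batches and adaptive policies would not settle these questions, because a scheme that replans is itself adaptive.

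We answer them for normal beliefs, normal noise and linear utility. Call an instance *anchored* if the items are independent and an item of highest prior mean is known exactly. Measurements are free, except in the third result.

- The worst-case loss factor of the exhaustive scheme is exactly $n-1$. The guarantee holds for all normal priors, and is tight already on anchored instances.
- Lookahead over all adaptive plans that measure $r$ items has worst-case loss exactly $(n-1)/r$ on anchored instances. Lookahead over all plans with $r$ stages has worst-case loss at least $(n-1)/r$.
- If measurements cost $C$ and the exhaustive scheme stops with budget $m$ left, it forgoes at most $(n-1)mC$. This is tight with conditionally i.i.d. measurements.
- On anchored instances the exhaustive scheme loses a factor $O(L^2)$, with $L$ as in the abstract. The loss can be $\Omega(L^2/\log^5 L)$.

Section 2 defines the problem and presents the main example. Section 3 proves the first three results, and Section 4 the last. Related work is discussed in Section 5.

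## 2 BACKGROUND

### 2.1 The Optimization Problem

There are $n=N+1\ge2$ items, numbered $0,\dots,N$, with jointly normal values $x_i$. A measurement of item $i$ returns $x_i$ plus independent $\mathcal N(0,\sigma^2)$ noise. At most $m$ measurements are allowed, and they are free except in Section 3.3. The utility of an item is its value, so an item of highest posterior mean is selected.

A *plan* is a sequence of stages. Each stage is a nonempty batch of measurements, chosen according to the outcomes of earlier stages. The *depth* of a plan is its largest number of stages on any run. Its *width* is the largest number of distinct items it measures on any run.

The value $V(\pi)$ of a plan is the expected highest posterior mean at its end, minus the current highest mean. The optimal value is $V_o$. Plans are deterministic unless stated otherwise. Randomization does not raise the best value at a given depth or width, as one sees by conditioning on the random seed.

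In an anchored instance we take $x_0=0$, so all prior means are at most 0. Let $X_i(k)$ be the posterior mean of item $i$ after $k$ measurements of it, and let $K_i$ be the number it receives. Then

$$V(\pi)=E\max_{i\ge1}X_i(K_i)^+\le\sum_{i\ge1}E\,X_i(K_i)^+. \tag{1}$$

In particular, $V(B\cup B')\le V(B)+V(B')$ for batches on disjoint sets of items. Anchored instances therefore satisfy the mutual submodularity assumption of [1].

### 2.2 Semi-Myopic Schemes

**Definition.** A *depth-$r$ scheme* finds a best plan of depth at most $r$ for the current beliefs and the remaining budget. It makes one or more measurements from the first stage of that plan, chosen in any way, and repeats. It stops when the best such plan has value zero. A *width-$r$ scheme* does the same with plans of width at most $r$.

The exhaustive scheme has depth 1, and the blinkered scheme has width 1.

A *symmetric semi-myopic scheme* is given by a constraint on batches that is invariant under renaming the items. It finds a best permitted batch within the remaining budget, makes the measurement in that batch with the greatest myopic (single-measurement) VOI, and repeats. It stops when no permitted batch has positive value. The myopic, omni-myopic, blinkered and exhaustive constraints of [1] are all symmetric.

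### 2.3 Value of Information of a Single Item

Consider an item with current belief $\mathcal N(\mu,s^2)$, where $\mu\le0$ and $s>0$, and put $p=\sigma^2/s^2$. Its posterior mean can be written as

$$X(k)=\mu+W(v(k)),\qquad v(k)=\frac{s^2k}{k+p},$$

with $W$ a standard Brownian motion. For a remaining budget $b$, define

$$A(k)=E\,X(k)^+,\qquad a=A(b),\qquad z=\frac{|\mu|}{\sqrt{v(b)}},\qquad u=u(k)=\frac{v(k)}{v(b)}.$$

Subscripts will indicate the item. The function $v$ is concave, so $u\ge k/b$. For $1\le k\le b$,

$$\frac1u-1=\frac{p}{b+p}\,y,\qquad\text{where } y=\frac{b-k}{k}. \tag{2}$$

If $p\ge b$, it follows that

$$\frac y2\le\frac1u-1\le y,\qquad u\le\frac{2k}b,\qquad 1-u\ge\frac{b-k}{2b}. \tag{3}$$

Let $Z$ be standard normal with density $\phi$, and let $g(\mu,v)=E(\mu+\sqrt v\,Z)^+$. For $\mu=-z\sqrt v\le0$,

$$g(\mu,v)=\sqrt v\,\phi(z)h(z),\qquad h(z)=\int_0^\infty t\,e^{-zt-t^2/2}\,dt. \tag{4}$$

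The function $h$ decreases from $h(0)=1$. The substitution $t\mapsto t/z$ shows that $z^2h(z)$ increases. Hence

$$u^{3/2}e^{-z^2(1/u-1)/2}\le\frac{A(k)}a\le u^{1/2}e^{-z^2(1/u-1)/2}. \tag{5}$$

The same facts give the following *stability* property. If $z\ge1$, then multiplying $v$ by $1+o(1)$ and changing $z^2$ by $o(1)$ multiplies (4) by $1+o(1)$.

**Stopping.** For independent items, draw all measurement outcomes in advance. Let $\mathcal F^i_k$ be generated by the first $k$ outcomes of item $i$, all outcomes of the other items, and any random seed. Under any policy, $K_i$ is a stopping time and $X_i^+$ is a submartingale for this filtration. Thus

$$E[X_i(K_i)^+;G]\le E[X_i(k)^+;G]\quad\text{if } G\in\mathcal F^i_{K_i}\text{ and }K_i\le k\text{ on }G. \tag{6}$$

**Testing.** An item *passes a test of length $k$* on the event $S=\{X(k)-\mu\ge u|\mu|/2\}$, where $u=u(k)$. For $k\le k'\le b$,

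$$P(S)\le e^{-uz^2/8},\qquad E[X(k')^+;S]\ge A(k')-a\,e^{-uz^2/8}. \tag{7}$$

The first inequality is a normal tail bound. For the second, condition on any positive value of $X(b)$. Then $X(k)-\mu$ is normal with mean at least $u|\mu|$ and variance at most $u\,v(b)$. Therefore $E[X(k')^+;S^c]\le E[X(b)^+;S^c]\le a\,e^{-uz^2/8}$.

### 2.4 Pathological Example

Suppose that $z$ is large and $p\ge m$. By (5), the item loses almost all its VOI once many more than $m/z^2$ measurements have been spent elsewhere. By (7), a test on that same scale shows whether the item deserves the rest of the budget, and it almost never does. The item thus behaves like a short job with a deadline. We give the items widely separated deadlines, and make the least urgent ones look slightly better.

Fix $N$ and $0<\delta\le1/(2N)$, and let $Q$ be a large integer. The *ladder* is the anchored instance with

- budget $m=Q^{2N+1}$;
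- $z_i=Q^i$ and $p_i\ge m$, for $i=1,\dots,N$;
- $a_i=\alpha_i$, where $\alpha_i=1+(N+1-i)\delta$.

Such an instance exists with a common noise variance. Put $w_i=\big(\alpha_i/(\phi(z_i)h(z_i))\big)^2$, $\mu_i=-z_i\sqrt{w_i}$ and $\sigma^2=2m\max_iw_i$. As $s_i^2$ grows from 0 to $\sigma^2/m$, the quantity $v_i(m)$ grows continuously from 0 to $\sigma^2/(2m)$. Choose $s_i$ in this range with $v_i(m)=w_i$.

Define $\ell_i=m/Q^{2i+1}$ for $0\le i\le N$. For item $i$, a delay of $\ell_i$ measurements is harmless, while a delay of $\ell_{i-1}$ destroys its value. A good policy tests the items in the order $N,N-1,\dots,1$. We will show that a scheme with limited lookahead starts among the first few items, and that the others expire before its beliefs change enough to matter.

## 3 THEORETICAL BOUNDS

### 3.1 Performance Guarantees

**Theorem 1.** *Let measurements be free.*

*(a) For every jointly normal prior, some batch has value at least $V_o/(n-1)$, and the exhaustive scheme collects at least this much.*

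*(b) On anchored instances, a width-$r$ scheme collects at least $rV_o/(n-1)$, for $1\le r\le n-1$.*

*Proof.* Whenever a depth-$r$ or width-$r$ scheme replans, the remainder of its previous plan is among the candidates. By induction on the budget, the scheme collects at least the value of its first plan. This is the standard argument for open-loop feedback control [2]. It remains to exhibit good plans.

(a) Let item 0 have the highest prior mean. Let $D^j_t$ be the posterior mean of $x_j-x_0$ after $t$ measurements of an optimal policy, held constant after the policy stops. Posterior means are martingales, so

$$V_o=E\max_{j\ge1}(D^j_m)^+\le\sum_{j\ge1}E(D^j_m)^+.$$

Fix $j$. Given the past, $D^j_t-D^j_{t-1}$ is centered normal. Its variance $q_t$ is the drop in the posterior variance of $x_j-x_0$ at that step. The posterior covariance depends only on how often each item has been measured. Hence $q_1+\dots+q_m\le v^*$, where $v^*$ is the largest drop achieved by any batch within the budget. Let $B_j$ achieve it.

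The process $g(D^j_t,\,v^*-q_1-\dots-q_t)$ is a martingale that dominates $(D^j_t)^+$. So $E(D^j_m)^+\le g(D^j_0,v^*)\le V(B_j)$. Summing over $j$ proves (a).

(b) Choose a uniformly random set $I$ of $r$ items from $1,\dots,N$. Run the optimal policy, replacing measurements outside $I$ by outcomes simulated from the prior. This randomized plan has width at most $r$. By independence, its value is $E\max_{i\in I}X_i(K_i)^+$, where the variables $X_i(K_i)$ have the same joint law as under the optimal policy and are independent of $I$. The maximizing item lies in $I$ with probability $r/N$. ∎

### 3.2 Tightness of the Guarantees

Both bounds are tight, and one instance shows this for every $r$.

**Theorem 2.** *For every $n\ge2$ and $\varepsilon>0$ there is an anchored instance with $n$ items and free measurements on which:*

*(a) for all $1\le r\le n-1$, every depth-$r$ scheme and every width-$r$ scheme collects at most $\left(\frac r{n-1}+\varepsilon\right)V_o$;*

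*(b) every symmetric semi-myopic scheme collects at most $\left(\frac1{n-1}+\varepsilon\right)V_o$.*

The instance is the ladder. Fix $r$, and call items $1,\dots,r$ *slow* and items $r+1,\dots,N$ *fast*. Since the schemes replan, we must analyze all states close to the initial one.

**Definition.** A state with remaining budget $b\in[m/2,m]$ is *regular* if its current parameters satisfy:

- $\mu_i<0$, $p_i\ge m$ and $Q^{2i}/2\le z_i^2\le2Q^{2i}$ for all $i\ge1$;
- $|a_i-\alpha_i|\le\delta/4$ for slow items, and $a_i\le\alpha_i$ for fast items.

The initial state is regular. In a regular state $2\ge a_1>\dots>a_r\ge1$, and $a_r\ge a_j+\delta/2$ for every fast $j$. Write $\bar a=a_1+\dots+a_r$. Asymptotic notation in this section refers to $Q\to\infty$ with $N$ and $\delta$ fixed, uniformly over regular states and plans.

**Lemma 1.** *In a regular state, for every $i\ge1$:*

*(a) $A_i(b-2\ell_i)\ge a_i-o(1)$;*

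*(b) $A_i(b-\ell_{i-1})\le2e^{-Q/8}$;*

*(c) $E[X_i(b)^+;G]\le a_iP(G)+o(1)$ for all $G\in\mathcal F^i_{\ell_i}$.*

*Proof.* For $k=b-2\ell_i$, (3) gives $1/u-1=O(Q^{-2i-1})$, so $z_i^2(1/u-1)=O(1/Q)$. For $k=b-\ell_{i-1}$ it gives $1/u-1\ge Q^{1-2i}/2$, so $z_i^2(1/u-1)\ge Q/4$. Parts (a) and (b) now follow from (5).

For (c), let $u=u_i(\ell_i)$, so that $uz_i^2=O(1/Q)$. Put

$$Y=E[X_i(b)^+\mid\mathcal F^i_{\ell_i}]=g\big(X_i(\ell_i),\,(1-u)v_i(b)\big).$$

The standardized distance in this expression is $(z_i-\sqrt u\,Z)/\sqrt{1-u}$. With probability tending to one it is positive and its square is $z_i^2+o(1)$. By stability, $Y/a_i\to1$ in probability. Since $Y\ge0$ and $EY=a_i$, we obtain $E|Y-a_i|=2E(a_i-Y)^+=o(1)$. ∎

**Lemma 2.** *In a regular state, some plan of depth and width at most $r$ has value at least $\bar a-o(1)$.*

*Proof.* For $i=r,r-1,\dots,2$, give item $i$ a test of length $\ell_{i-1}$. As soon as an item passes, spend the rest of the budget on it. If none passes, spend the rest on item 1. This plan has depth and width at most $r$.

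Each test has $uz_i^2\ge Q/2$, so by (7) it is passed with probability at most $e^{-Q/16}$. Item $i$ is therefore reached with probability $1-o(1)$, independently of its own outcomes. By then at most $\ell_i+\ell_{i+1}+\dots\le2\ell_i$ measurements have been used.

By (7) and Lemma 1(a), the runs that end by spending the budget on item $i$ contribute at least $a_i-o(1)$ to the value. These sets of runs are disjoint. ∎

A plan *opens* item $i$ at the stage that brings its number of measurements of $i$ to $\ell_i$ or more. Let $G_i$ be the event that item $i$ is opened, and that none of the items $1,\dots,i-1$ is opened at the same or an earlier stage. Different events $G_i$ require different items and different stages. So at most $q$ of them occur on any run of a plan of depth or width at most $q$.

**Lemma 3.** *In a regular state, every plan $\pi$, possibly randomized, satisfies*

$$V(\pi)\le\sum_{i\ge1}a_iP(G_i)+o(1).$$

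*Proof.* A stage is chosen before its outcomes are seen. Hence $G_i$ is determined using fewer than $\ell_i$ outcomes of item $i$, and belongs to both $\mathcal F^i_{\ell_i}$ and $\mathcal F^i_{K_i}$. By (6) and Lemma 1(c),

$$E[X_i(K_i)^+;G_i]\le a_iP(G_i)+o(1).$$

Outside $G_i$, either $K_i<\ell_i$, or some item $1\le j<i$ receives at least $\ell_j\ge\ell_{i-1}$ measurements. In both cases $K_i\le b-\ell_{i-1}$. By (6) and Lemma 1(b), $E[X_i(K_i)^+;G_i^c]=o(1)$. Now apply (1). ∎

These lemmas determine the best value at a given depth or width up to $o(1)$. That is not yet enough: a best plan might include a few nearly worthless measurements of fast items, and the scheme might execute exactly those. The next lemma lets us exclude this.

**Lemma 4.** *Let the items be independent, with $x_0=0$, arbitrary means, and $p_i\ge m$ for $i\ge1$. If $B$ has fewer than $m$ measurements, one measurement can be added so that its value becomes at least $\left(1+\frac1{5Nm}\right)V(B)$.*

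*Proof.* Assume $V(B)>0$. With independent standard normal $Z_i$, the function

$$f(d)=E\max_{i\ge1}(\mu_i+d_iZ_i)^+-\max_{i\ge1}\mu_i^+$$

is convex, and $f(0)=0$. If $B$ measures item $i$ exactly $k_i$ times, then $V(B)=f(d)$ with $d_i=\sqrt{v_i(k_i)}$. A subgradient $\gamma$ at $d$ satisfies $\gamma\cdot d\ge f(d)$, so $\gamma_id_i\ge f(d)/N$ for some $i$. For this item $k_i\ge1$, and

$$\frac{v_i(k_i+1)}{v_i(k_i)}=1+\frac{p_i}{k_i(k_i+1+p_i)}\ge1+\frac1{2m}.$$

One more measurement thus multiplies $d_i$ by at least $1+1/(5m)$, and raises $f$ by at least $\gamma_id_i/(5m)$. ∎

**Lemma 5.** *For large $Q$, in every regular state, the first stage of a best plan of depth at most $r$ contains no fast item. The same holds for width at most $r$. For $r=1$, a symmetric semi-myopic scheme either measures item 1 or stops.*

*Proof.* Let $\pi$ be a best plan of either kind. The sum $\sum_ia_i\mathbf 1_{G_i}$ is always at most $\bar a$, and it is at most $\bar a-\delta/2$ unless all of $G_1,\dots,G_r$ occur. By Lemmas 2 and 3 its expectation is at least $\bar a-o(1)$. So there are runs on which all of $G_1,\dots,G_r$ occur.

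*Width.* Such a run measures all $r$ slow items, and hence no other item. The first stage is the same on every run, so it contains no fast item.

*Depth.* Such a run opens items $r,r-1,\dots,1$ in this order and in distinct stages. So the first stage contains at least $\ell_r$ measurements of item $r$. On every run, each fast item $j$ therefore has $K_j\le b-\ell_r\le b-\ell_{j-1}$. By (6) and Lemma 1(b), $E\,X_j(K_j)^+\le2e^{-Q/8}$.

Suppose that the first stage contains a fast item. Let $\pi'$ follow $\pi$, but simulate all measurements of fast items from the current beliefs instead of making them. It uses at most $b-1$ measurements on every run, and

$$V(\pi')\ge V(\pi)-2Ne^{-Q/8}.$$

Allow empty stages, so that $\pi'$ has exactly $r$ of them. By Lemma 3, its first $r-1$ stages have value at most $\bar a-a_r+o(1)$. The value of its last batch, evaluated in the state where that batch begins, therefore has expectation at least $a_r-o(1)\ge1/2$.

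Add one measurement to that batch as in Lemma 4. The result is a feasible randomized plan of depth at most $r$, with value at least

$$V(\pi)-2Ne^{-Q/8}+\frac1{10Nm}.$$

Since $m$ is polynomial in $Q$, this exceeds $V(\pi)$ for large $Q$, a contradiction.

*Symmetric schemes.* Let $j\ge2$, $1\le k\le b$ and $y=(b-k)/k$. From (3), (5) and $u\ge e^{-y}$,

$$A_1(k)\ge a_1e^{-(z_1^2+3)y/2},\qquad A_j(k)\le a_je^{-z_j^2y/4}.$$

For large $Q$ this gives $A_j(k)\le(1-\delta/4)e^{-Qy}A_1(k)$. In particular, item 1 has the greatest myopic VOI.

Let $B$ be a permitted batch of positive value that omits item 1. Among the items $j\ge2$, let $j^*$ have the largest count $k$. Each of the others has count at most $b/2$, so

$$V(B)\le(1-\delta/4+Ne^{-Q})A_1(k)<A_1(k).$$

Exchanging items $j^*$ and 1 gives a permitted batch of value at least $A_1(k)$. So a best batch of positive value contains item 1, and the scheme measures it. ∎

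*Proof of Theorem 2.* Assume $\varepsilon\le1$, and take the ladder with $\delta=\varepsilon/(2N)$. Lemma 2 with $r=N$ gives $V_o\ge N-o(1)$.

Fix $r$ and a scheme, taking $r=1$ in part (b). Here $X_i$, $\mu_i$ and $v_i$ refer to the initial state. Let $H$ be the event that every slow item $i$ satisfies

$$\max_{k\le\ell_r}|X_i(k)-\mu_i|\le Q^{-i-1/4}\sqrt{w_i}.$$

By (3), $v_i(\ell_r)\le2Q^{-2i-1}w_i$ for slow $i$. Kolmogorov's inequality gives $P(H^c)\le2NQ^{-1/2}$.

Suppose that $H$ holds and that $t\le\ell_r$ measurements have been made, none of a fast item. If $k$ of them were of item $i$, the variance of the change in its mean over the whole remaining budget is

$$v_i(k+m-t)-v_i(k)\in\big[(1-3Q^{-2r-1})w_i,\;w_i\big].$$

For a slow item, $z_i^2$ has therefore changed by $O(Q^{-1/4})$, and stability gives $a_i=\alpha_i+o(1)$. For a fast item the mean is unchanged, $z_i^2$ has changed by a factor $1+o(1)$, and $a_i$ has not increased. No $p_i$ has decreased. So the state is regular.

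By Lemma 5 and induction on $t$, on $H$ the scheme measures no fast item in its first $\ell_r$ steps. Thus $K_j\le m-\ell_{j-1}$ on $H$ for every fast $j$. The event $H$ lies in $\mathcal F^j_0$ and is independent of the outcomes of item $j$. By (6) and Lemma 1(b),

$$E\,X_j(K_j)^+\le2e^{-Q/8}+2P(H^c)=o(1).$$

Each slow item contributes at most $\alpha_i\le1+\varepsilon/2$ to (1). The scheme therefore collects at most $r(1+\varepsilon/2)+o(1)$. For large $Q$ this is at most $(r/N+\varepsilon)V_o$, simultaneously for all $r$. ∎

A depth-$r$ scheme collects at least the value of any plan with $r$ stages. So the theorem also shows that collecting a constant fraction of $V_o$ can require $\Omega(n)$ stages, even for independent normal items.

### 3.3 Premature Termination

Now let each measurement cost $C>0$. The *net value* of a plan is its value minus its expected cost. If no batch has positive net value, every semi-myopic scheme stops, whatever its constraint.

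For two items, one of them known, Theorem 1 of [1] bounds the net value forgone by the cost of the remaining budget. Tightness is argued there using dependent measurements. We obtain the exact bound for $n$ normal items, and no such dependence is needed.

**Theorem 3.** *Let the prior be jointly normal and the remaining budget be $m$. If no batch has positive net value, then every plan has net value at most $(n-1)mC$. For every $n\ge2$ and $\varepsilon>0$, there are an anchored instance and a cost for which no batch has positive net value, but some plan has net value at least $(n-1-\varepsilon)mC$.*

*Proof.* Every batch has $V(B)\le mC$, so Theorem 1(a) gives $V_o\le NmC$.

For tightness, take the ladder with $C=\alpha_1/m$. For $Q\ge2$, (3) and (5) give

$$A_i(k)\le\alpha_ie^{-y}\le\frac{\alpha_i}{1+y}=\frac{\alpha_ik}m\le Ck.$$

By (1), no batch has positive net value.

Use the plan of Lemma 2 with $r=N$, but test item 1 as well, with length $\ell_0$, and stop if every test fails. The same proof shows that its value is at least $N-o(1)$. Its expected number of measurements is at most $2\ell_0+mNe^{-Q/16}=o(m)$. Since $mC=1+N\delta$, it suffices to take $\delta$ small and then $Q$ large. ∎

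## 4 DEPENDENCE ON THE VALUE AT STAKE

In the ladder, the optimal VOI is tiny compared with the prior standard deviations. We now show that on anchored instances a large loss for the exhaustive scheme requires this. Let $s_{\max}$ be the largest prior standard deviation, assume $V_o>0$, and put

$$L=\ln\frac{e\,n\,s_{\max}}{V_o}.$$

By (1), $L\ge1$. Measurements are free again, and all implied constants in this section are absolute.

### 4.1 A Squared-Logarithmic Guarantee

**Theorem 4.** *On every anchored instance, some batch has value $\Omega(V_o/L^2)$. Hence the exhaustive scheme collects $\Omega(V_o/L^2)$.*

The main step bounds what adaptive stopping can gain on one item.

**Lemma 6.** *Consider an item with $\mu<0$, budget $m$ and $z^2\le\Lambda$, where $\Lambda\ge2$. Suppose that $A(k)\le\eta+\lambda k$ for $1\le k\le m$, with $\eta,\lambda\ge0$. Then every stopping time $K\le m$ satisfies*

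$$E\,X(K)^+=O(\Lambda^2)\,(\eta+\lambda EK).$$

*Proof.* Put $t=EK$.

*Case $z\ge1$.* Rescale so that $v(m)=1$ and $\mu=-z$. Then $\nu=v(K)$ is a stopping time of $W$. Let $\rho$ be the first time at which $|W|=1/z$. The event $X(K)>0$ implies $\rho\le\nu$, and

$$P(\rho\le\nu)\le z^2E\,W(\rho\wedge\nu)^2\le z^2E\nu\le z^2v(1)t.$$

Optional stopping and the Markov property at $\rho$ give

$$E\,X(K)^+\le P(\rho\le\nu)\,g(-z+1/z,\,1).$$

By (4) and the monotonicity of $h$ and $z^2h$, the last factor is $O(a)$. Since also $E\,X(K)^+\le a$,

$$E\,X(K)^+=O(a)\min\{1,\;z^2v(1)t\}.$$

Let $k=\min\{m,\lceil z^2p\rceil\}$. By (2), $1/u(k)-1\le1/z^2$, so (5) gives $A(k)\ge a/5$. Moreover,

$$v(1)=\frac{m+p}{m(1+p)}\le\frac1{1+p}+\frac1m\le\frac{2z^2}k.$$

Therefore $E\,X(K)^+=O(\eta+\lambda k)\min\{1,z^4t/k\}=O(\eta+z^4\lambda t)$.

*Case $z<1$.* Let $k\le m$ be the least integer with $v(k)>\mu^2$. For $j\ge k$ we have $A(j)\ge g(-1,1)\sqrt{v(j)}$. If $t\ge k$, concavity of $v$ gives

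$$E\,X(K)^+\le\sqrt{E\,v(K)}\le\sqrt{v(\lceil t\rceil)}=O(\eta+\lambda t).$$

If $t<k$, put $K'=\min\{K,k-1\}$. When $k=1$, $X(K')^+=0$. When $k>1$, the first case applies with budget $k-1$, because $1\le\mu^2/v(k-1)\le2$. In either case $E\,X(K')^+=O(\eta+\lambda t)$.

Finally, $v(K)\le Kv(k)/k$ on $\{K\ge k\}$. The Cauchy–Schwarz and Markov inequalities give

$$E|X(K)-X(K')|\le\sqrt{P(K\ge k)\,E[v(K);K\ge k]}\le\frac tk\sqrt{v(k)}=O(\eta+\lambda t).\qquad∎$$

*Proof of Theorem 4.* Let $\theta=V_o/2$. Under an optimal policy, $V_o\le\theta+\sum_iE(X_i(K_i)-\theta)^+$, so the sum is at least $V_o/2$. Items with $s_i=0$ contribute nothing to it. For the others, define $A_i$ and $z_i$ using the shifted mean $\mu_i-\theta$.

By (4) and (6), an item with $z_i^2>2L$ contributes at most $s_{\max}e^{-L}/\sqrt{2\pi}\le V_o/(4n)$. The remaining items thus contribute at least $V_o/4$. Over these items and $1\le k\le m$, consider the linear program

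$$\max\sum_{i,k}q_{ik}A_i(k)\quad\text{subject to}\quad\sum_kq_{ik}\le1\ \text{ for all } i,\qquad\sum_{i,k}kq_{ik}\le m,\qquad q\ge0.$$

Let $R$ be its value. By duality there are $\eta_i,\lambda\ge0$ with $A_i(k)\le\eta_i+\lambda k$ and $\sum_i\eta_i+\lambda m=R$. Apply Lemma 6 to each item. Since $\sum_iEK_i\le m$, we obtain $V_o/4=O(L^2)R$.

The feasible region is a product of simplices cut by one half-space, so an optimal vertex is fractional in at most one item. The integral items form a feasible batch, and so do $m$ measurements of the fractional item. One of these batches, $B=(k_i)$, has $\sum_iA_i(k_i)\ge R/2$.

It remains to pass from a sum to a maximum, for which we use the threshold argument of Samuel-Cahn [3]. The final means $X_i=X_i(k_i)$ are independent, and

$$\max_iX_i^+\ge\theta\,\mathbf 1\{\max_iX_i>\theta\}+\sum_i(X_i-\theta)^+\,\mathbf 1\{X_j\le\theta\text{ for all }j\ne i\}.$$

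With $\beta=P(\max_iX_i\le\theta)$, this gives

$$V(B)\ge(1-\beta)\theta+\beta R/2\ge\min\{\theta,R/2\}=\Omega(V_o/L^2).\qquad∎$$

### 4.2 Tightness of the Exponent

By Theorem 4, a loss of order $n$ requires $L=\Omega(\sqrt n)$. Up to logarithmic factors this is also sufficient, and a nearly linear budget is enough.

**Theorem 5.** *For all large $n$ there is an anchored instance with budget $O(n\log^2n)$ and $L=\Theta(\sqrt n\log^{5/2}n)$ on which the exhaustive and blinkered schemes collect $O(V_o/n)$. Their loss factor is thus $\Omega(L^2/\log^5L)$.*

*Proof.* Put $Q=\lceil32\ln N\rceil$, $m=NQ^2$ and $\ell=NQ$. Let $p$ be the positive root of $p^2=Q(m+p)$, and take $\sigma^2=p$. Then $p=\Theta(\sqrt{NQ^3})=o(m)$.

Items $2,\dots,N$ have the same prior, with $s=1$ and $z^2=Qp$. Write $A$ and $a$ for their common quantities. By (2) and (5), with $y=(m-k)/k$,

$$u^{3/2}e^{-Q^2y/2}\le A(k)/a\le e^{-Q^2y/2}\le k/m. \tag{8}$$

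By (4), $\ln(1/a)=\Theta(z^2)=\Theta(\sqrt{NQ^5})$.

Item 1 has $\mu_1=-\kappa a$ and $v_1(m)=\kappa^2a^2$, where $\kappa=5/g(-2,1/2)$ is a constant. For large $N$ we have $\kappa^2a^2\le\sigma^2/(2m)$. As in Section 2.4, this item can therefore be realized with $p_1\ge m$. Then $s_1<1$, so $s_{\max}=1$.

*The optimum.* Give items $2,\dots,N$ tests of length 1, and spend the rest of the budget on the first that passes. Here $u(1)z^2\ge Qp/(1+p)\ge Q/2$, so the exponential factors in (7) are at most $N^{-2}$. By (8), $A(m-N)\ge(e^{-1/2}-o(1))a$. As in Lemma 2, it follows that $V_o\ge Na/2$ for large $N$. Also $V_o\le(N+\kappa)a$ by (1). Hence $L$ is as stated.

*The schemes.* Let $H$ be the event that $|X_1(k)-\mu_1|\le\kappa a$ for all $k\le\ell$. By (3), $v_1(\ell)\le2\kappa^2a^2/Q$. The Brownian maximal inequality gives $P(H^c)\le2e^{-Q/4}\le1/N$.

Suppose that $H$ holds and that at most $\ell$ measurements have been made, all of item 1. Its current mean lies in $[-2\kappa a,0]$, and its current $v_1(b)$ is at least $\kappa^2a^2/2$. So its current $a_1$ is at least $5a$. For $k<b$, (3) and (5) give

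$$a_1-A_1(k)\ge a_1(1-\sqrt u)\ge a_1\frac{b-k}{4b}>a\,\frac{b-k}m.$$

By (1) and (8), any $b-k$ measurements of other items add at most $a(b-k)/m$. The unique best batch therefore spends the entire remaining budget on item 1.

By induction, on $H$ both schemes spend their first $\ell$ measurements on item 1. By (6) and (8), each other item then contributes at most

$$A(m-\ell)+aP(H^c)\le a\,e^{-Q/2}+a/N\le2a/N.$$

Item 1 contributes at most $\kappa a$. The total is at most $(\kappa+2)a=O(V_o/n)$. ∎

## 5 RELATED WORK

The semi-myopic framework, the factor $n$ and the two-item termination bound are due to Tolpin and Shimony [1]. Their tightness example already uses one item to divert the blinkered scheme from the others. Frazier and Powell [4] study the non-concavity of VOI and the related KG(∗) policy. Hay et al. [5] replace single-item batches by optimal single-item policies, which is width-1 lookahead in our terms. Che and Namkoong [6] repeatedly optimize a fixed allocation of the remaining budget, much as the exhaustive scheme does.

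Frazier, Powell and Dayanik [7] show that myopic sampling is optimal for two independent normal items. Theorem 1(a) rests on the same fact, that posterior variances do not depend on the outcomes. Shperberg and Shimony [8] identify cases in which batch VOI is submodular, and Wang and Powell [9] bound the myopic policy under submodularity assumptions. We know of no earlier determination of the worst-case VOI ratio of the exhaustive scheme, or of width-$r$ lookahead, in the normal model.

Linear programming gives constant-factor algorithms for budgeted learning with nonnegative payoffs, beginning with Guha and Munagala [10] and recently improved by Guha [11]. These factors refer to the total utility of the selected item, while VOI counts only the gain. Gupta et al. [12] treat finite-state arms whose payoffs arrive late. The policies in these papers are adaptive and lie outside the semi-myopic framework. Our use of a price per measurement and a selection threshold in Theorem 4 follows this literature.

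Garnett et al. [13] show that a fixed number of lookahead steps can perform arbitrarily badly in active search. The schemes in Theorem 2(a), by contrast, plan over the entire remaining budget. Barak et al. [14] characterize the gap between batch and sequential policies for Pandora's box by a return-on-investment parameter. Their example with rare prizes is a precedent for Theorem 3, and their knapsack instances with nested job sizes resemble the ladder. In our setting the deadlines cannot be prescribed freely, and must arise from normal beliefs and i.i.d. noise.

Esfandiari, Karbasi and Mirrokni [15] prove that $\Omega(\log n)$ stages are needed for a constant factor in adaptive submodular maximization. Agarwal et al. [16] show that about $\log^*n$ rounds suffice to identify a best arm, if the sample size may grow by a constant factor. Our linear bound on the number of stages concerns VOI at equal budgets.

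## 6 CONCLUSION

For normal beliefs with linear utility and free measurements, the factor $n$ of Tolpin and Shimony is essentially the limit of their framework. Searching all batches gives exactly $n-1$ in the worst case. Looking ahead over $r$ stages or $r$ items improves this by at most a factor $r$, even with continual replanning. On anchored instances, the exhaustive scheme loses only $O(\log^2n)$ whenever $V_o/s_{\max}$ is at least inverse polynomial in $n$.

The lower bounds rely on very rare events and compare policies with the same budget. They do not describe typical instances, or schemes that are given extra measurements.

Two questions remain open. For depth $r\ge2$, we have not proved a guarantee that matches the loss $(n-1)/r$. We also do not know whether Theorem 4 extends to the case where the initially best item is itself uncertain.
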